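\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{The curves traced by a max-type multiobjective barrier method on linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the multiobjective barrier method of Fukuda, Gra\~na Drummond and Raupp on linear problems over the unit cube. The auxiliary function is the maximum, each constraint penalizes a different objective, and the subproblems are required to have unique solutions. For the inverse barrier, we prove that a curve $\gamma\colon(0,1]\to\R^d$ gives the values of $d$ of the objectives of some such problem, as a function of the penalty parameter, if and only if it is bounded, semialgebraic and locally Lipschitz. The logarithmic barrier traces every Lipschitz semialgebraic curve. These problems have real coefficients, and their size depends on the curve. We also show that the worst order of convergence for the inverse barrier with $m$ objectives is $2^{-\Theta(m)}$, whereas the order is at least $1/2$ if all objectives receive the same summed inverse barrier.\\

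\noindent \textbf{Keywords:} Barrier methods, multiobjective optimization, central path, semialgebraic curves, universality.
\end{abstract}

\section{Introduction}

When the penalty parameter of a barrier method decreases to zero, the solutions of its subproblems move along a curve, and much of what is known about the method comes from the regularity of that curve. In linear programming with the logarithmic barrier, it is an algebraic arc~\cite{DSV12} which depends analytically on the parameter, even at zero~\cite{Hal99}. In particular, it has no corners and converges with order at least one.

Fukuda, Gra\~na Drummond and Raupp~\cite{FGR18} introduced the \emph{multiobjective barrier method} (MBM). It adds a vector-valued barrier to the objectives and minimizes a monotone auxiliary function of the sum. They proved that the penalized values do not increase and that accumulation points are weak Pareto or Pareto optimal, depending on the auxiliary function. They also observed that, with the maximum as auxiliary function and equal barrier components, MBM is the scalar method applied to a minimax problem, and they argued that the freedom to use unequal components is an advantage. One would expect much more to be true of the iterates when the data are linear.

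Here we determine how much more is true. We take affine objectives on the unit cube, the maximum, and the first barrier proposed in~\cite{FGR18}, which adds the inverse of each slack to a different objective. We consider problems whose subproblems have unique solutions, and follow $d$ of the objectives as the parameter $\tau$ runs through $(0,1]$. The resulting curve is bounded, semialgebraic and locally Lipschitz. Our main result, Theorem~\ref{thm:main}, says that \emph{every curve with these three properties occurs}, exactly and with its given parametrization. Real coefficients are allowed, and the numbers of variables and objectives depend on the curve. With the logarithmic barrier, every Lipschitz semialgebraic curve occurs. Theorem~\ref{thm:order} measures the cost of unequal components for the inverse barrier: the worst order of convergence with $m$ objectives is $2^{-\Theta(m)}$, while equal components always give order at least $1/2$.

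The statement is modeled on Kempe's theorem on drawing algebraic curves with linkages~\cite{Kem76,KM02}, from which we borrow the idea of assembling arithmetic gadgets. The closest results that we know in optimization come from inverse parametric programming, where continuous maps are obtained from parametric convex programs~\cite{BDN08} and continuous piecewise affine maps from parametric linear programs~\cite{HGL13}. In our setting the barrier is prescribed, only affine functions can be chosen, and the curves to be produced are nonlinear. Scalar central paths can be very winding~\cite{ABGJ18}, have been used to make drawings~\cite{Cat25}, and can behave pathologically for specially built convex objectives or barriers~\cite{GGK05,BP22}. Those works give particular paths rather than a description of all possible ones. Exponentially small orders of convergence are known in semidefinite programming~\cite[Example~3.3]{dK02}, and our general bound on the order follows the method of Basu and Mohammad-Nezhad~\cite{BM21}.

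Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:prog} describes convex programs that MBM can reproduce and shows that they compute algebraic functions locally. Section~\ref{sec:traj} contains the two theorems. Section~\ref{sec:app} gives examples, and Section~\ref{sec:final} lists some remaining questions.

\section{The linear multicriteria problem and its trajectory}
\label{sec:prob}

Inequalities between vectors are componentwise, and $e$ is the vector of ones. For positive functions, $u\asymp v$ means that $u/v$ and $v/u$ are bounded, and $u\sim v$ that $u/v\to1$. A \emph{germ} is a function considered for all sufficiently small positive arguments. A map is \emph{semialgebraic} if its graph is described by a finite Boolean combination of real polynomial inequalities.

We use the following standard facts~\cite{BPR06,BCR98}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function of one variable is analytic outside a finite set and satisfies a nontrivial polynomial equation. A semialgebraic germ has a convergent Puiseux expansion $\sum_{i\ge i_0}c_iq^{i/K}$. Hence it has constant sign, it is $O(q^{-N})$ for some $N$, and, if bounded, it is an analytic function of $q^{1/K}$ at zero. A continuous germ of isolated solutions of a semialgebraic system is semialgebraic.

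Let $D:=[0,1]^n=\{x: g(x)\le0\}$, where $g(x):=(-x,\,x-e)$, and let $D^o$ be its interior. An \emph{instance} is a problem
\[
 \mbox{minimize } f(x)\quad\mbox{subject to } x\in D,
\]
with $f\colon\R^n\to\R^m$ affine and $m\ge2n$. As in \cite[Examples~2.2 and~2.3]{FGR18}, we use the barrier
\begin{equation}\label{eq:B}
 B(x):=\big(\beta(-g_1(x)),\dots,\beta(-g_{2n}(x)),0,\dots,0\big)^\T,
\end{equation}
where $\beta(s)=1/s$ (\emph{inverse barrier}) or $\beta(s)=-\log s$ (\emph{logarithmic barrier}). With the maximum as auxiliary function, the $k$th iterate of MBM minimizes
\[
 F_\tau(x):=\max_{j=1,\dots,m}\{f_j(x)+\tau B_j(x)\}
\]
over $D^o$ for $\tau=\tau_k$, where $\tau_k\downarrow0$. Minimizers exist, since $F_\tau$ tends to $+\infty$ at the boundary. Multiplying $f$ by a positive constant rescales $\tau$, so we restrict attention to $\tau\le1$.

\begin{definition}
An instance is \emph{regular} if $F_\tau$ has a unique minimizer $x(\tau)$ for each $\tau\in(0,1]$. A curve $\gamma\colon(0,1]\to\R^d$ is \emph{traced} if, for some regular instance, the last $d$ components of $f(x(\tau))$ equal $\gamma(\tau)$ for all $\tau\in(0,1]$.
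\end{definition}

To treat both barriers together, define, for $s<1$,
\[
 \phi(s):=\frac{s}{1-s},\ \ \nu:=2\quad\mbox{(inverse)},\qquad
 \phi(s):=-\log(1-s),\ \ \nu:=1\quad\mbox{(logarithmic)}.
\]
In both cases $\phi$ is convex and strictly increasing, $\phi(0)=0$, $\phi'(0)=1$, and $\phi'$ is rational. An equation $\sum_k a_k\phi(s_k)=0$ with integer $a_k$ is a semialgebraic condition on the $s_k$. Moreover,
\begin{align}
 \beta\big((1-s)/2\big)&=\beta(1/2)+\nu\phi(s),\label{eq:shift}\\
 E(s):=\phi(s)+\phi(-s)&=\nu\phi(s^2)\qquad(|s|<1).\label{eq:square}
\end{align}
Identity~\eqref{eq:square} is what will allow us to multiply.

\section{Convex programs reproduced by MBM}
\label{sec:prog}

Consider a program $\min\{\inner{c}{z}: G(z)\le0\}$ with differentiable convex constraints. \emph{Multipliers} at a feasible point $\bar z$ are numbers $\alpha_j\ge0$, zero for inactive constraints, such that $c+\sum_j\alpha_j\nabla G_j(\bar z)=0$. By convexity they satisfy
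\begin{equation}\label{eq:lagr}
 \inner{c}{z}+\sum_j\alpha_jG_j(z)\ge\inner{c}{\bar z}
\end{equation}
throughout the domain of $G$, so $\bar z$ is optimal. We will use the following criterion.
\begin{itemize}
\item[(U)] If all multipliers are positive and the Jacobian of $G$ at $\bar z$ is square and invertible, then $\bar z$ is the only solution.
\end{itemize}
Indeed, \eqref{eq:lagr} shows that $G$ vanishes on the solution set. This set is convex, and $\bar z$ is an isolated zero of $G$.

\subsection{Stable programs}

Call a function of $(z,\tau)$ \emph{simple} if it is the sum of a linear function of $z$ and a continuous piecewise affine function of $\tau\in[0,1]$ with finitely many breakpoints.

\begin{definition}\label{def:stable}
A \emph{stable program} is a family of problems
\[
 \mbox{minimize }\inner{c}{z}\quad\mbox{subject to}\quad
 \ell_j(z,\tau)+\tau\sum_k a_{jk}\,\phi\big(s_{jk}(z,\tau)\big)\le0,
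\]
with finitely many constraints, simple $\ell_j$ and $s_{jk}$, constants $a_{jk}>0$, and finite, possibly empty, sums. We require that:
\begin{itemize}
\item[(a)] for each $\tau\in(0,1]$ there is a unique solution $z(\tau)$;
\item[(b)] at $z(\tau)$, every constraint containing $\phi$ is active and $|s_{jk}|\le1/2$;
\item[(c)] $z(\tau)$ and some choice of multipliers at $z(\tau)$ are bounded on $(0,1]$.
\end{itemize}
Its \emph{size} is the total number of variables, constraints, $\phi$-terms and breakpoints.
\end{definition}

Stable programs in disjoint variables can be joined into one by adding their costs.

\begin{lemma}\label{lem:embed}
Let $z(\tau)$ solve a stable program of size $S$, and let $\Lambda$ be an affine map into $\R^d$. Then $\Lambda(z(\tau))$ is traced by an instance with $O(S+d)$ objectives.
\end{lemma}

\begin{proof}
We make two transformations which preserve uniqueness and the boundedness of the solutions and multipliers, and then use an exact penalty argument (cf.~\cite{HM79}).

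\emph{Step 1: separating the nonlinear terms.} For each term $\tau a\phi(s)$ of constraint $j$, introduce variables $\sigma,r$, replace the term by $ar$, and add the constraints
\[
 \tau\phi(\sigma)-r\le0,\qquad s-\sigma\le0.
\]
The projection of the feasible set onto $z$ is unchanged. Since constraint $j$ was active and $\phi$ is strictly increasing, a solution must have $\sigma=s$ and $r=\tau\phi(s)$. The new multipliers are $a\alpha_j$ and $a\alpha_j\tau\phi'(\sigma)$. Now put $\xi:=(1-\sigma)/2$ and use~\eqref{eq:shift}. Up to a positive constant factor, every constraint is a simple function, possibly plus $\tau\beta(\xi)$. Different constraints have different barrier variables $\xi$, and these lie in $[1/4,3/4]$ at the solution. We again write $z$ for all the variables.

\emph{Step 2: removing the piecewise affine functions.} Let $t_1,\dots,t_L$ be the breakpoints. Every simple function is affine in $z$ and in
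\[
 p_0(\tau):=\tau,\qquad p_i(\tau):=\max\{0,\tau-t_i\}\quad(i=1,\dots,L).
\]
Replace $p(\tau)$ by a vector of variables $p$, introduce a variable $\xi_0>0$, and add
\[
 \frac{\tau\beta(\xi_0)}{\beta(1/2)}\le p_0,\qquad \xi_0\le\frac12,\qquad
 0\le p_i,\qquad p_0-t_i\le p_i\quad(i=1,\dots,L).
\]
These constraints imply $p\ge p(\tau)$. Let $b(\tau)$ be the sum of the $p$-gradients of the old constraints, weighted by their multipliers. It is bounded. Choose $K>\sup_\tau\|b(\tau)\|_\infty$ and add $K\sum_{i\ge0}p_i$ to the cost. By~\eqref{eq:lagr}, the cost of a feasible point exceeds that of $(z(\tau),p(\tau),1/2)$ by at least
\[
 \sum_{i\ge0}\big(K+b_i(\tau)\big)\big(p_i-p_i(\tau)\big).
\]
So a solution has $p=p(\tau)$, and then $\xi_0=1/2$ and $z=z(\tau)$.

For the multipliers, keep the old ones and, for $i\ge1$, assign $K+b_i$ to one active lower bound on $p_i$. Stationarity in $p_0$ and then in $\xi_0$ gives positive bounded multipliers for the first two new constraints.

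\emph{Step 3: the instance.} Rescale and translate each variable other than the barrier variables so that the whole solution, now denoted by $x(\tau)$, lies in $[1/4,3/4]^n$. After multiplication by constants, the constraints read $G_j\le0$, where $G_j=\ell_j(x)$ or $G_j=\ell_j(x)+\tau\beta(x_{i(j)})$, with $\ell_j$ affine and the indices $i(j)$ distinct. Scale the cost $c$ so that the multipliers always sum to at most $1/2$.

Take as objectives $\inner{c}{x}$ and all the functions $\inner{c}{x}+\ell_j(x)$, ordered so that they receive the barrier component $\beta(x_{i(j)})$ when $G_j$ contains it, and zero otherwise. Pair each unused nonzero component of $B$ with the constant objective $-C$. Finally, append the components of $\Lambda-Ce$. For large $C$, these last two groups, with their barrier terms, stay below $\inner{c}{x(\tau)}$ at $x(\tau)$. Thus $F_\tau(x(\tau))=\inner{c}{x(\tau)}$.

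For $x\in D^o$, put $v:=\max\{0,\max_jG_j(x)\}$. By~\eqref{eq:lagr},
\[
 F_\tau(x)\ge\inner{c}{x}+v\ge\inner{c}{x}+\sum_j\alpha_jG_j(x)+\frac v2\ge\inner{c}{x(\tau)}+\frac v2.
\]
A minimizer of $F_\tau$ therefore has $v=0$ and solves the program, so it is $x(\tau)$. Adding $C$ to every objective leaves the minimizers unchanged and turns the last $d$ objectives into $\Lambda$. Each step increases the size at most linearly.
\end{proof}

\subsection{Circuits}

A convex program contains only nonlinear inequalities, whereas we want to impose nonlinear equations. We will choose a cost which makes all the inequalities active. The difficulty is that this cost must be fixed and the multipliers must stay bounded, although the equations degenerate as a parameter $q>0$ tends to zero. Until the end of this section, all statements concern sufficiently small $q>0$.

\begin{definition}
A \emph{gate} is either a linear function of $(z,q)$ or a sum $\sum_ka_k\phi(s_k(z,q))$, with linear $s_k$ and positive integers $a_k$. A \emph{circuit} is a finite sequence of blocks. Each \emph{block} consists of new variables $y$, equally many gates in $y$, $q$ and the earlier variables, a semialgebraic germ $y(q)=O(q)$, and a constant vector $w$. Along the germs, the gates must vanish, their Jacobian $J$ with respect to $y$ must be invertible, and
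\[
 \lambda:=-J^{-\T}w>0.
\]
\end{definition}

A single gate with nonzero derivative in its new variable satisfies the last condition, with $w=1$ or $w=-1$.

For the inverse barrier we need one more kind of block. Suppose that $\eta(q)\to0$ is semialgebraic and that $Z^+=q\phi(\eta(q))$ is a variable of a circuit. The \emph{output block} has new variables $(y,Z^-)$, equations
\begin{equation}\label{eq:out}
 q\phi(y)-Z^+=0,\qquad q\phi(-y)-Z^-=0,
\end{equation}
and $w=(0,1)^\T$. Its solution has $y=\eta(q)$, which need not be $O(q)$. Still, $\inner{w}{(y,Z^-)}=O(q)$, its Jacobian is invertible, and $\lambda=(\phi'(-y)/\phi'(y),1)^\T>0$. We also call the left-hand sides of~\eqref{eq:out} gates.

\begin{lemma}\label{lem:price}
Any circuit, possibly followed by an output block, can be extended by further blocks so that the following holds for a constant vector $c$. If $z(q)$ and $G$ list all the germs and gates, then $z(q)$ is the unique solution of $\min\{\inner{c}{z}:G(z,q)\le0\}$, with positive multipliers that are bounded as $q\to0$. The variable $y$ of an output block occurs neither in the cost nor in the added gates.
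\end{lemma}

\begin{proof}
Write $y^k,G^k,J_k,w^k,\lambda^k$ for the data of block $k$. The gradients of the gates are bounded and semialgebraic along the germs. Choose an integer $N\ge1$ such that all entries of $J_k^{-1}$ and all $1/\lambda^k_i$ are $O(q^{-N})$, and put $L_k:=4Nk$.

To block $k$ we attach a chain of single-gate blocks. Let $t_{k,0}$ stand for $\inner{w^k}{y^k}$, which is $O(q)$, and choose $C\ge1$ with $Cq+t_{k,0}\ge q$. Define new variables by
\[
 E(Cq+t_{k,i-1})+\nu\phi(-t_{k,i})=0,\qquad i=1,\dots,L_k.
\]
Then $t_{k,i}\asymp q^2$ for $i\ge1$. The derivative of this gate in $t_{k,i-1}$ is positive and of order $q$, and its derivative in $t_{k,i}$ tends to $-\nu$.

Take $\sum_kt_{k,L_k}$ as the cost. The full Jacobian is block triangular and invertible, so the stationarity equations have a unique solution $\alpha$. Solving backwards along a chain, we find that its $i$th multiplier is positive and of order $q^{L_k-i}$. Hence the chain contributes $\eps_kw^k$, with $\eps_k\asymp q^{L_k}$, to the stationarity equation for $y^k$. That equation gives
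\[
 \alpha^k=\eps_k\lambda^k-J_k^{-\T}\sum_{l>k}\Big(\frac{\partial G^l}{\partial y^k}\Big)^\T\alpha^l.
\]
Assume, by backward induction, that $\alpha^l=O(q^{L_l-N})$ for $l>k$. The second term is then $O(q^{L_{k+1}-2N})=O(q^{L_k+2N})$. Each entry of the first is $O(q^{L_k-N})$ and is at least a positive constant times $q^{L_k+N}$. Thus $\alpha^k>0$ and $\alpha^k=O(q^{L_k-N})$, which is bounded. Uniqueness follows from (U).
\end{proof}

\subsection{The functions computed by circuits}

\begin{lemma}\label{lem:local}
Every semialgebraic germ which is $O(q)$ is a variable of some circuit.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of germs $v$ such that $qv$ is a variable of some circuit. We must show that $\mathcal A$ contains every bounded semialgebraic germ.

\emph{Step 1: square roots.} By~\eqref{eq:square}, the equations
\begin{equation}\label{eq:pair}
 E(y)+\nu\phi(t)=0,\qquad \phi(t)+\phi(Y)=0
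\end{equation}
express $Y=y^2$. Used as two successive blocks, they produce $y^2$ from $y$. In the opposite order, they produce $\sqrt Y$ from a positive $Y=O(q^2)$. Linear combinations are produced by linear gates. Since $4q^2v=(q+qv)^2-(q-qv)^2$, it follows that $\sqrt v\in\mathcal A$ for every positive $v\in\mathcal A$.

\emph{Step 2: roots of odd order.} Let $a\ge1$, $k:=2^a-1$ and $q=\theta^k$. We find a positive element of $\mathcal A$ which is analytic in $\theta$ and has a simple zero at $\theta=0$.

First produce $t$ with $E(q)+\nu\phi(t)=0$. Let $r:=a+k+1$, and take new variables $y_0,\dots,y_{r-1}$, with $y_r:=y_0$. Consider the cycle of gates
\[
 G_i:=\begin{cases}
 E(y_{i-1})+\nu\phi(-y_i), & 1\le i\le a,\\
 \nu\phi(y_{i-1})+E(q-y_i)+\nu\phi(t), & a<i\le r.
 \end{cases}
\]
To leading order, the first $a$ gates square their input and the others divide it by $2q$. Put $n_i:=2^i(k+1)$ for $0\le i\le a$ and $n_i:=n_{i-1}-k$ for $i>a$. Then $n_r=(k+1)^2-k(k+1)=n_0$, and all $n_i>k$.

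Substitute $y_i=\theta^{n_i}\eta_i$. Divide $G_i$ by $\nu\theta^{n_i}$ if $i\le a$, and by $\nu\theta^{n_{i-1}}$ if $i>a$. The results are analytic in $(\theta,\eta)$ at $\theta=0$. For $i>a$ this holds because
\[
 \phi\big((q-y_i)^2\big)-\phi(q^2)=-qy_i\,(2-y_i/q)\,U(q,y_i),
\]
with $U$ analytic and $U(0,0)=1$. At $\theta=0$ the equations become
\[
 \eta_i=\eta_{i-1}^2\quad(i\le a),\qquad 2\eta_i=\eta_{i-1}\quad(i>a),\qquad \eta_r=\eta_0.
\]
They have a positive solution with $\eta_0=2^{(k+1)/k}$. It is nonsingular: in the variables $\log\eta_i$ the equations are linear, and going once around the cycle multiplies a perturbation by $2^a\ne1$. The implicit function theorem gives positive analytic solutions $\eta_i(\theta)$. The germs $y_i(q)$ are $O(q)$, and they are semialgebraic because they form a branch of isolated solutions.

It remains to choose $w$. Along this branch, $A_i:=\partial G_i/\partial y_{i-1}$ and $C_i:=-\partial G_i/\partial y_i$ are positive. Since $E'(s)\sim2\nu s$, the ratio $A_iy_{i-1}/(C_iy_i)$ tends to $2$ for $i\le a$ and to $1$ for $i>a$. Therefore $\varrho:=\prod_i(A_i/C_i)\to2^a>1$. With $\inner{w}{y}:=-y_0$, the system $J^\T\lambda=-w$ reads
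\[
 \lambda_{i+1}A_{i+1}=\lambda_iC_i\quad(1\le i<r),\qquad \lambda_1A_1-\lambda_rC_r=1.
\]
Its last equation reduces to $\lambda_1A_1(1-1/\varrho)=1$. So the system has a unique solution, which is positive, and the cycle is a block. The required element is $y_0/q=\theta\eta_0(\theta)$.

\emph{Step 3: nonsingular systems.} Let $u\in\mathcal A$ tend to zero. Let $R(u,v)=0$ be a system of $r$ polynomial equations in $v\in\R^r$, with $R(0,v^*)=0$ and $\partial R/\partial v$ invertible at $(0,v^*)$. We claim that the components of the implicit solution $v(u(q))$ belong to $\mathcal A$.

Introducing unknowns for intermediate products keeps the system square and nonsingular, so we may assume that $R$ has degree at most two. Write $R_i=\sum_jc_{ij}s_j(u,v)^2$ with affine $s_j$. Include among the $s_j$ all the functions $1\pm(v_i-v_i^*)$, with zero coefficients if necessary. Take new variables $y=qv$, $t_j=q^2T_j$ and $Y_j=q^2V_j$. Since $qs_j$ is linear in $(q,qu,y)$, the functions
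\[
 E(qs_j)+\nu\phi(t_j),\qquad \phi(t_j)+\phi(Y_j),\qquad \sum_jc_{ij}Y_j
\]
are gates. By~\eqref{eq:pair}, they vanish when $v=v(u(q))$, $V_j=s_j^2$, and $t_j$ is determined by the second gate.

Divide the gates by $q^2$, and let $\hat J(q)$ be their Jacobian with respect to $(v,T,V)$. It converges to the Jacobian $J_0$ of
\[
 \nu(s_j^2+T_j),\qquad T_j+V_j,\qquad \sum_jc_{ij}V_j
\]
at $u=0$, $v=v^*$. Eliminating $T$ and $V$ leaves $\partial R/\partial v$, so $J_0$ is invertible.

For a vector $\lambda^0$, the $v$-part of $J_0^\T\lambda^0$ is $2\nu\sum_j\lambda^0_js_j\nabla_vs_j$, where the sum runs over the first group of gates. We can make it zero with $\lambda^0>0$: start from $\lambda^0=e$ and increase the entries belonging to the functions $1\pm(v_i-v_i^*)$. Put $w:=-J_0^\T\lambda^0$. Its only nonzero entries belong to variables scaled by $q^2$, the same factor as the gates. Thus $J^\T\lambda=-w$ is equivalent to $\hat J^\T\lambda=-w$, whose solution tends to $\lambda^0>0$. We have obtained a block, which proves the claim.

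\emph{Step 4: conclusion.} Let $v$ be a bounded semialgebraic germ. It is analytic in $q^{1/K}$ for some $K$. Every odd integer divides some $2^a-1$, so we may take $K=2^b(2^a-1)$. Step~2, followed by $b$ square roots, gives $u\in\mathcal A$ which is analytic in $q^{1/K}$ with a simple zero. Hence $v=H(u)$, with $H$ analytic at zero and algebraic.

We now use the classical description of such functions by nonsingular systems (cf.~\cite{AM65}), which in one variable is elementary. Choose a nonzero polynomial $P(u,X)$, of least degree in $X$, with $P(u,H(u))=0$. Then $P_X(u,H(u))$ vanishes to a finite order $\delta\ge0$ at zero. Write $H=H_0+u^{\delta+1}H_1$, with $H_0$ a polynomial and $H_1$ analytic. The polynomial $P_X(u,H_0)$ also has order $\delta$, and
\[
 P(u,H_0+u^{\delta+1}X)=P(u,H_0)+u^{\delta+1}P_X(u,H_0)X+u^{2\delta+2}Q(u,X)
\]
for a polynomial $Q$. Setting $X=H_1(u)$ shows that $u^{2\delta+1}$ divides $P(u,H_0)$. So the left-hand side equals $u^{2\delta+1}\tilde P(u,X)$, where $\tilde P$ is a polynomial and $\tilde P_X(0,\cdot)$ is a nonzero constant. Step~3, applied to
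\[
 \tilde P(u,v_1)=0,\qquad v_2-H_0(u)-u^{\delta+1}v_1=0
\]
at $v^*=(H_1(0),H(0))$, gives $v=H(u)\in\mathcal A$.
\end{proof}

\section{Trajectory analysis of MBM}
\label{sec:traj}

We first establish the restrictions that every trajectory obeys. The Lipschitz property needs no nondegeneracy assumption besides uniqueness.

\begin{lemma}\label{lem:lip}
For the inverse barrier, the trajectory $x(\tau)$ of a regular instance is bounded, semialgebraic and locally Lipschitz on $(0,1]$.
\end{lemma}

\begin{proof}
The trajectory lies in $D$ and is defined by a first-order formula, which gives the first two properties. Fix $\bar\tau\in(0,1]$ and put $\bar x:=x(\bar\tau)$. For $\tau$ near $\bar\tau$, the inequality $F_\tau(x(\tau))\le F_\tau(\bar x)$ keeps $x(\tau)$ in a compact subset of $D^o$, on which $B$ is bounded. Consequently $V(\tau):=F_\tau(x(\tau))$ satisfies $V(\tau)-V(\bar\tau)=O(|\tau-\bar\tau|)$, and uniqueness gives $x(\tau)\to\bar x$.

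If all the one-sided Puiseux expansions of $x(\tau)-x(\bar\tau)$, for all $\bar\tau$, involve only exponents at least one, then $x'$ is locally bounded and we are done. Otherwise, on one side of some $\bar\tau$,
\[
 x(\tau)=\bar x+th+o(t),\qquad t:=|\tau-\bar\tau|^\rho,\quad 0<\rho<1,\quad h\ne0.
\]
Put $F^j(x,\tau):=f_j(x)+\tau B_j(x)$. Let $j$ attain the maximum at $x(\tau)$ for $\tau$ arbitrarily close to $\bar\tau$ on this side. Since $V(\tau)-V(\bar\tau)=o(t)$, expanding $F^j(x(\tau),\tau)$ gives
\begin{equation}\label{eq:flat}
 \inner{\nabla_xF^j(\bar x,\bar\tau)}{h}=0.
\end{equation}
If $j>2n$ or $\inner{\nabla g_j}{h}=0$, then $B_j$ is constant in the direction $h$, and by~\eqref{eq:flat} so is $F^j(\cdot,\tau)$. In the remaining case, \eqref{eq:flat} yields
\[
 \inner{\nabla_xF^j(x(\tau),\tau)}{h}
 =\bar\tau\,\beta''(-g_j(\bar x))\,\inner{\nabla g_j}{h}^2\,t+o(t)>0.
\]
Thus, for $\tau$ close to $\bar\tau$, a sufficiently short step from $x(\tau)$ in the direction $-h$ increases none of the functions that attain the maximum. It leads to a second minimizer, contradicting regularity.
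\end{proof}

We can now show that there are no other restrictions.

\begin{theorem}\label{thm:main}
Consider MBM on linear problems over unit cubes, with the maximum as auxiliary function and the barrier~\eqref{eq:B}. Let $\gamma\colon(0,1]\to\R^d$.
\begin{itemize}
\item[(a)] For the inverse barrier, $\gamma$ is traced if and only if it is bounded, semialgebraic and locally Lipschitz.
\item[(b)] For the logarithmic barrier, $\gamma$ is traced whenever it is semialgebraic and Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in (a) follows from Lemma~\ref{lem:lip}. For sufficiency in both items, Lemma~\ref{lem:embed} shows that it is enough to write $\gamma$ as an affine function of the solution of a stable program. Since programs can be joined, we may assume $d=1$. Extend $\gamma$ continuously to zero.

\emph{Step 1: local pieces.} For each $t\in[0,1]$ and each side of $t$ within $[0,1]$, consider the germ $\eta(q):=\gamma(t\pm q)-\gamma(t)$. In item (b), and in item (a) for $t>0$, it is $O(q)$, so it is a variable of a circuit by Lemma~\ref{lem:local}. In item (a) for $t=0$, apply that lemma to the semialgebraic germ $q\phi(\eta(q))$ and append an output block, whose variable $y$ is $\eta(q)$.

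Apply Lemma~\ref{lem:price} in each case. Choose $\eps(t)>0$ so that, on either side and for $0<q\le\eps(t)$, its conclusions hold, the variables and multipliers are bounded, and $\inner{c}{z(q)}$ and all arguments of $\phi$ lie in $[-1/2,1/2]$. When there is no output block, we also arrange that $\|z(q)\|_\infty\le Cq$ on this range, for some $C$.

By Cousin's covering lemma, $[0,1]$ has a finite partition into closed intervals, each containing a point $t$ and lying within distance $\eps(t)$ of it. Split each interval at that point. Every interval $I$ of the new partition is $[t,t+\eps]$ or $[t-\eps,t]$, with $0<\eps\le\eps(t)$. Let $\eta_I$ be the corresponding function $\eta$, let $\pi_I(\tau)$ be the point of $I$ nearest to $\tau$, and put $q_I(\tau):=|\pi_I(\tau)-t|$. The function $q_I$ is continuous and piecewise affine. A telescoping sum gives
\[
 \gamma(\tau)=\gamma(0)+\sum_I\big(\gamma(\pi_I(\tau))-\gamma(\min I)\big)
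 =\mathrm{const}+\sum_I\eta_I(q_I(\tau)).
\]
It therefore suffices to find, for each $I$, a stable program whose solution contains $z(q)$, where $q:=q_I(\tau)$.

\emph{Step 2: pieces without an output block.} Minimize a new variable $r$ subject to
\begin{equation}\label{eq:piece}
 \begin{array}{ll}
 \tau\phi(\inner{c}{z})-r\le0, &\\
 G_j(z,q)\le0 & \mbox{for the linear gates},\\
 \tau G_j(z,q)\le0 & \mbox{for the other gates},
 \end{array}
\end{equation}
and to the bounds $-Cq\le z_i\le Cq$. These constraints have the form required in Definition~\ref{def:stable}. Since $\phi$ is strictly increasing, minimizing $r$ amounts to minimizing $\inner{c}{z}$.

If $q>0$, the unique solution has $z=z(q)$ and $r=\tau\phi(\inner{c}{z})$. With $\alpha$ from Lemma~\ref{lem:price} and $\mu:=\phi'(\inner{c}{z(q)})$, the multipliers for the three lines of~\eqref{eq:piece} are $1$, $\tau\mu\alpha_j$ and $\mu\alpha_j$. Those of the bounds are zero.

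If $q=0$, the bounds force $z=0$, where all gates vanish, and the solution has $r=0$. We take multiplier $1$ for the first constraint, $\tau|c_i|$ for the appropriate bound on $z_i$, and zero elsewhere. In both cases all of~\eqref{eq:piece} is active, and the multipliers are bounded uniformly in $\tau$. The program is stable.

\emph{Step 3: the piece with an output block.} Here $I=[0,\eps]$ and $q=\min\{\tau,\eps\}>0$, so we omit the bounds. Replace the two gates in~\eqref{eq:out} by
\[
 \tau\phi(\pm y)-(\tau-q)\,\phi(\pm\eta_I(\eps))-Z^\pm.
\]
These agree with the old gates for $\tau\le\eps$. For $\tau>\eps$ they still vanish at $z(q)$, because then $y=\eta_I(\eps)$. The variable $y$ occurs nowhere else, so the replacement only multiplies the $y$-column of the full Jacobian by $\tau/q$. As $y$ is absent from the cost, the same positive vector $\alpha$ satisfies the stationarity equations, and (U) still applies. Put the two new constraints in the second line of~\eqref{eq:piece}. They have the required form, and the multipliers given in Step~2 show that the program is stable.
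\end{proof}

Some comments on the scope of the theorem are in order.

\begin{enumerate}[leftmargin=*]
\item The other $m-d$ objectives do the work, like the hidden bars of a linkage. In our construction, the $d$ prescribed objectives never attain the maximum. The optimal value of $F_\tau$ itself cannot be prescribed freely, since it is monotone in $\tau$ \cite[Lemma~4.1]{FGR18}.

\item The trajectories constructed stay in $[1/4,3/4]^n$. Their behavior comes from the interaction between the barrier components, and not from proximity to the boundary.

\item It does not come from the gap between weak Pareto and Pareto optimality either. In Step~3 of Lemma~\ref{lem:embed} we may insert the objectives $\pm x_i-C$ without changing the trajectory. Every feasible point, including the limit, is then Pareto optimal.
\end{enumerate}

\subsection{The number of objectives and the order of convergence}

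By Theorem~\ref{thm:main}(a), no positive order of convergence holds for all instances. We now find how the order deteriorates with $m$, and compare it with the barrier with equal components that is also given in~\cite[Example~2.2]{FGR18}. In the next statement all trajectories are bounded and semialgebraic, so they have a limit $x^*$ as $\tau\to0$. Constants implicit in $O(\cdot)$ and $\asymp$ may depend on the instance.

\begin{theorem}\label{thm:order}
For the inverse barrier, there is an absolute constant $C$ such that the following statements hold.
\begin{itemize}
\item[(a)] Every regular instance with $m$ objectives has $\|x(\tau)-x^*\|=O(\tau^{2^{-Cm}})$.
\item[(b)] For each integer $a\ge1$, some regular instance with $m\le Ca$ objectives has $|f_m(x(\tau))-f_m(x^*)|\asymp\tau^{2^{-a}}$.
\item[(c)] If~\eqref{eq:B} is replaced by $B=\big(\sum_j1/(-g_j)\big)e$, then every instance is regular and $\|x(\tau)-x^*\|=O(\sqrt\tau)$.
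\end{itemize}
\end{theorem}

\begin{proof}
(a) A point $x\in D^o$ minimizes $F_\tau$ if and only if there are $V\in\R$ and $\alpha\ge0$ such that, with $F^j=f_j+\tau B_j$,
\[
 \sum_j\alpha_j=1,\qquad F^j\le V,\qquad \alpha_j(F^j-V)=0,\qquad \sum_j\alpha_j\nabla_xF^j=0.
\]
Taking the numbers $1/(-g_j(x))$ as additional unknowns, we get polynomial conditions of degree at most four in $O(m)$ variables. Eliminating $k$ existential quantifiers from conditions of bounded degree produces polynomials of degree $2^{O(k)}$ \cite[Theorem~14.16]{BPR06}. So the graph of $\zeta(\tau):=x_i(\tau)-x_i^*$ is described by polynomials of degree at most $2^{Cm}$. It has empty interior, so a nonzero one among them vanishes at $(\tau,\zeta(\tau))$ for all small $\tau$.

If the germ $\zeta$ is nonzero, let $\rho>0$ be its leading exponent. Two distinct monomials $\tau^k\zeta^l$ and $\tau^{k'}\zeta^{l'}$ of that polynomial must have the same order. Hence $\rho=(k-k')/(l'-l)\ge2^{-Cm}$.

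(b) We use repeated square roots, as in~\cite[Example~3.3]{dK02}. With $y_0:=\tau$, minimize $r_2$ subject to
\begin{gather*}
 \tau\big(E(y_i)+2\phi(-y_{i-1})\big)\le0\quad(i=1,\dots,a),\\
 \tau\phi(-y_a)-r_1\le0,\qquad \tau\phi(r_1)-r_2\le0.
\end{gather*}
For small $\tau$, all constraints are active at a point with $y_i\sim\tau^{2^{-i}}$, where the Jacobian is triangular and invertible. Solving the stationarity equations backwards gives the multipliers $1$ and $\tau\phi'(r_1)$ for the last two constraints, and positive multipliers
\[
 \alpha_i\asymp\frac{\tau}{y_i\cdots y_a}
\]
for the first $a$. These are bounded, since $y_1\cdots y_a\sim\tau^{1-2^{-a}}$. By (U), the conditions of Definition~\ref{def:stable} hold on some interval $(0,\bar\tau]$. Substituting $\bar\tau\tau$ for $\tau$ gives a stable program of size $O(a)$. Apply Lemma~\ref{lem:embed} with $\Lambda:=y_a$.

(c) Now $F_\tau(x)=\psi(x)+\tau\sum_ib(x_i)$, where $\psi:=\max_jf_j$ and $b(t):=1/t+1/(1-t)$. This function is strictly convex, so the instance is regular. Let $\bar x$ minimize $\psi$ on $D$. Comparison with $(1-\sqrt\tau)\bar x+\sqrt\tau\,e/2$ gives $\psi(x(\tau))=\psi(\bar x)+O(\sqrt\tau)$.

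Suppose that $x(\tau)=x^*+\tau^\rho h+o(\tau^\rho)$, with $h\ne0$ and $\rho<1/2$. Any $f_j$ which attains the maximum at $x(\tau)$ for arbitrarily small $\tau$ must then satisfy $\inner{\nabla f_j}{h}=0$. So, for small $\tau$, the function $\psi$ is locally constant at $x(\tau)$ in the direction $h$, and optimality gives $\sum_ih_ib'(x_i(\tau))=0$. But if $h_i\ne0$, then $x_i'(\tau)$ has the sign of $h_i$ for small $\tau$, and $h_ib'(x_i(\tau))$ is strictly increasing. The sum cannot vanish identically, a contradiction.
\end{proof}

\section{Applications}
\label{sec:app}

The first example shows that finitely many observed values of some of the objectives say nothing about their later values. Both examples use the inverse barrier~\eqref{eq:B}.

\begin{example}
Fix parameters $1=\tau_1>\tau_2>\cdots$ tending to zero, an integer $K$, vectors $v^1,\dots,v^K,v^*\in\R^d$ and a rational $\rho>0$. Let $\gamma$ interpolate the values $\gamma(\tau_k)=v^k$ affinely on $[\tau_K,1]$, and put
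\[
 \gamma(\tau):=v^*+(\tau/\tau_K)^\rho\,(v^K-v^*)\qquad(0<\tau\le\tau_K).
\]
By Theorem~\ref{thm:main}(a), there is a linear problem on which $d$ of the objectives take the values $v^1,\dots,v^K$ in the first $K$ iterations of MBM and then converge to $v^*$, with exact order $\rho$ if $v^K\ne v^*$. They may follow any polygon, or get worse at every iteration. They may also stay constant for $K$ iterations and then move to an arbitrary limit.
\end{example}

The second example shows that $\tau=0$ differs from all other values of the parameter.

\begin{example}
For every rational $\rho>0$, the function $\tau^\rho$ is traced. In contrast, $|\tau-1/2|^\rho$ is traced if and only if $\rho\ge1$. Thus MBM can follow $\tau^{1/3}$ and $|\tau-1/2|^{4/3}$, but no regular instance makes it follow $|\tau-1/2|^{1/3}$. By Theorem~\ref{thm:order}(a), tracing $\tau^\rho$ with $\rho<1$ takes at least $C^{-1}\log_2(1/\rho)$ objectives. In particular, no fixed number of objectives suffices in Theorem~\ref{thm:main}(a).
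\end{example}

\section{Final remarks}
\label{sec:final}

For regular linear problems on cubes, with the maximum and the inverse barrier~\eqref{eq:B}, we have described all the curves that a selection of the objectives can follow under MBM. Any further guarantee on these curves must use more information, such as the number of objectives or the equality of the barrier components.

Three questions remain. For the logarithmic barrier, Theorem~\ref{thm:main}(b) is only a sufficient condition, and we do not have a characterization. Our construction relies on multipliers that tend to zero at very different speeds, so it does not cover the version of MBM with strongly increasing auxiliary functions. Finally, we have not estimated how many objectives are needed to trace a general curve in terms of its degree and number of pieces.

\end{document}
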